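\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newenvironment{proofof}[1]{\par\medskip\noindent{\bf Proof of #1: }}{\hfill\rule{2mm}{2mm}\par\medskip}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Cx}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}
\newcommand{\x}{\mathbf x}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\operatorname{dist}}

\title{Aggregating Relative Judgments with Nonconvex Losses:\\ Approximation Thresholds and Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantitative relative judgment aggregation (QRJA) fits one score per candidate to a collection of reported score differences. Xu, Zhang, Cheng and Conitzer showed that the problem is tractable for convex losses and NP-hard for the $\ell_p$ loss with $p<1$. We determine how well it can be approximated for general unimodal losses that vanish at zero. Assume the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$. Then the best constant ratio achievable in polynomial time is exactly the supremum of the quotient between the loss and its convex minorant, provided the minorant can be evaluated efficiently. This holds for every such loss when scores are integers. For real scores it holds for continuous losses that are sharper than quadratic at a rational zero, and we show that this sharpness condition cannot be dropped. Under the same assumptions, no constant ratio is possible for $\ell_p$ with $p<1$, or for the truncated quadratic, Tukey and Cauchy losses. Unconditionally, we give a randomized polynomial-time algorithm for $\ell_p$ QRJA on $n$ candidates, $0<p<1$, with ratio $O(\min\{\log^{1-p}n,\ \sqrt{\log n}/p\})$.
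\end{abstract}

\section{Introduction}

Both {\em social choice} and {\em learning to rank} turn inconsistent comparisons into one consistent evaluation, and both face the same difficulty. The objectives that express the goal best, such as the number of disagreements with the input, are usually not convex. The standard response is to optimize a convex surrogate. It is then natural to ask how much is lost, and whether a different efficient algorithm could lose less.

We study this question for {\em quantitative relative judgment aggregation} (QRJA). The input consists of statements of the form ``$a$ is better than $b$ by $y$ units,'' and the output is a score vector that minimizes the total loss of the discrepancies. The model originates in work on societal tradeoffs \cite{CBF15,CFBL16,ZCC19}, which used the absolute loss. Xu, Zhang, Cheng and Conitzer \cite{XZCC24} defined it for arbitrary losses and applied it to predicting the results of races. They solved $\ell_p$ QRJA in almost-linear time for $p\ge1$. For $p<1$, they proved that approximation within $1+\Omega(1/n^2)$ is NP-hard, where $n$ is the number of candidates.

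That bound leaves the nonconvex case largely open. It is consistent with a polynomial-time approximation scheme, and also with the absence of any useful approximation. The case matters because race data contain gross errors. In the experiments of \cite{XZCC24} with unfinished races, $\ell_1$ did considerably better than $\ell_2$, and a loss that grows sublinearly, to discount such errors further, cannot be convex.

\medskip\noindent\textbf{Our Contributions.}
Our lower bounds assume $\mathrm P\neq\mathrm{NP}$ and the Unique Games Conjecture (UGC) \cite{Khot02}, a proof of which was recently announced \cite{OpenAI26}.
{\bf (1)} We find the exact approximation threshold of QRJA for every unimodal loss $f$ with $f(0)=0$ over integer scores, and for every continuous such loss over real scores that is sharper than quadratic at a rational zero (Theorem~\ref{thm:threshold}). The threshold is $\sup_t f(t)/\breve f(t)$, where $\breve f$ is the convex minorant of $f$. When it is finite and $\breve f$ is efficiently computable, minimizing the surrogate $\breve f$ is therefore an optimal algorithm.
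{\bf (2)} We rule out every constant ratio for even losses such that $f(t)/t^p$ is eventually nonincreasing for some $p<1$ (Theorem~\ref{thm:sublinear}). For $\ell_p$, this holds already for unweighted two-person races in which every margin is $0$ or $1$.
{\bf (3)} We give a randomized algorithm for all concave losses whose ratio depends only on how far the loss is from linear across a factor of $\log n$ in scale (Theorem~\ref{thm:concave}). For $\ell_p$ the ratio is $O(\log^{1-p}n)$.
{\bf (4)} For $0<p<1/2$ we also obtain the ratio $O(\sqrt{\log n}/p)$ (Theorem~\ref{thm:lp}). The main tool is a short smoothing lemma, which gives a guarantee of Arora--Rao--Vazirani type without a chaining argument.

\section{Motivating Examples}

The first example shows why one might want a nonconvex loss. The other two show where the computational difficulty comes from.

\medskip\noindent\textbf{Example 1.} Alice beats Bob in seven races, by $2,2,2,30,45,60$ and $90$ seconds. Bob had mechanical trouble in the last four. The $\ell_1$ rule estimates their difference as $30$ seconds. The $\ell_{1/2}$ rule returns $2$ seconds, the only margin on which several races agree.

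\medskip\noindent\textbf{Example 2.} Place $q$ contestants on a ring, and let each beat the next by one point. Equal scores are optimal for $\ell_1$ and have $\ell_p$ loss $q$. Alternatively, we can break the ring at one race and assign the scores $q-1,q-2,\dots,0$. This staircase fits all the other races exactly and has $\ell_p$ loss $q^p$. To gain the factor $q^{1-p}$, an algorithm must choose among $q$ symmetric places to break the ring.

\medskip\noindent\textbf{Example 3.} Take two such rings, and let contestant $j$ of the first draw with contestant $j+c$ of the second, for every $j$. Two staircases respect the draws exactly when their break points differ by $c$ modulo $q$. With many rings, choosing the break points amounts to solving noisy linear equations modulo $q$.

\section{Problem Formulation}
\label{sec:formulation}

We consider two models. In the {\em integer model}, $\D=\Z$ and both judgments and scores are integers. In the {\em real model}, $\D=\R$ and judgments are rational. Numbers are written in binary. A {\em loss} is a function $f:\D\to\R_{\ge0}$, not identically zero, that satisfies $f(0)=0$, is nonincreasing to the left of $0$, and is nondecreasing to the right of $0$.

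\begin{definition}[QRJA \cite{XZCC24}]
An instance has $n\ge2$ candidates and $m$ judgments $(a_i,b_i,y_i)$ with rational weights $w_i>0$. The \textbf{residuals} of $\x\in\D^n$ are $r_i(\x)=x_{a_i}-x_{b_i}-y_i$. The goal is to minimize $L_f(\x)=\sum_i w_if(r_i(\x))$. The optimal value is denoted by $\OPT$.
\end{definition}

Xu et al.\ work in the real model with even $f$. We also allow asymmetric losses, such as the ordinal loss $\mathbf 1[t<0]$. A loss is {\em concave} if it is even and concave on $[0,\infty)$. The $\ell_p$ loss is $|t|^p$, where $\ell_0$ means $\mathbf 1[t\neq0]$.

\begin{definition}[Convexity Gap]
The \textbf{convex minorant} $\breve f(t)$ is the infimum of $\lambda f(t_1)+(1-\lambda)f(t_2)$ over $t_1,t_2\in\D$ and $\lambda\in[0,1]$ with $\lambda t_1+(1-\lambda)t_2=t$. The \textbf{convexity gap} of $f$ is
\[
\rho(f)=\sup\{f(t)/\breve f(t): t\in\D,\ f(t)>0\}\in[1,\infty].
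\]
\end{definition}

The function $\breve f$ is the largest convex function on $\R$ that is at most $f$ on $\D$. In the integer model it is linear between consecutive integers.

\begin{definition}[Admissible Loss]
In the integer model, every loss is \textbf{admissible}. In the real model, a loss is admissible if it is continuous and has a rational zero $z$ such that $g(\Delta)=f(z+\Delta)+f(z-\Delta)$ satisfies $g(\Delta)/\Delta^2\to\infty$ as $\Delta\to0$.
\end{definition}

In the integer model we let $z$ be an endpoint of the interval of zeros of $f$ and define $g$ in the same way, so that $g(1)>0$. In both models $g(0)=0$, and $g$ is nondecreasing in $|\Delta|$.

We will repeatedly use two operations on score vectors.

\medskip\noindent\textbf{Compression.} Let $Y=\max_i|y_i|$. If two consecutive scores in sorted order differ by more than $Y$, lower all scores above the gap until the gap equals $Y$. Each affected residual moves toward zero without crossing it, so no loss increases. Integrality is preserved. After treating all gaps and translating, we have $\x\in[0,(n-1)Y]^n$ and $|r_i(\x)|\le nY$.

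\medskip\noindent\textbf{Rounding with mesh $\sigma$.} Given $v\in\R^n$, draw one uniform $\theta\in[0,1)$ and set $P_a=\sigma\lfloor v_a/\sigma+\theta\rfloor$ and $Q=v-P$. There are at most $n+1$ possible outcomes. The difference $P_a-P_b$ is a multiple of $\sigma$ at distance less than $\sigma$ from $v_a-v_b$, and its mean is $v_a-v_b$. Hence
\begin{equation}\label{eq:round}
\Pr[P_a\ne P_b]\le\min\{1,|v_a-v_b|/\sigma\},\qquad
\E|Q_a-Q_b|\le2\dist(v_a-v_b,\sigma\Z).
\end{equation}
For integer judgments, rounding with mesh $1$ preserves in expectation every loss that is linear between consecutive integers.

\section{The Approximation Threshold of QRJA}

Section~\ref{sec:threshold} determines the threshold for admissible losses. Section~\ref{sec:sublinear} applies the same reduction to sublinear losses, including smooth ones.

\subsection{Convexification Is Optimal for Admissible Losses}
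\label{sec:threshold}

\begin{theorem}\label{thm:threshold}
Let $f$ be an admissible loss.
\begin{enumerate}
\item[(a)] Suppose that $\rho(f)<\infty$ and that $\breve f$ can be evaluated in polynomial time. Then we can find $\x$ with $L_f(\x)\le\rho(f)\OPT+\eps$ in time polynomial in the input size and $\log(1/\eps)$.
\item[(b)] Assume the UGC, and let $1\le\beta<\rho(f)$. Unless $\mathrm P=\mathrm{NP}$, QRJA with loss $f$ has no polynomial-time $\beta$-approximation. This holds even if all weights are $1$ and the $y_i$ take only two fixed values.
\end{enumerate}
\end{theorem}

For example, the threshold is exactly $2$ for $f(t)=|t|+\min\{|t|,1\}$, and it is infinite for $\ell_p$ with $0<p<1$. The proof of (b) has constant slack, so it also excludes algorithms with the additive error allowed in (a). By Markov's inequality and repetition, it excludes randomized algorithms with expected ratio $\beta$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Appendix~\ref{app:quadratic} gives a loss, quadratic near zero, for which the ratio $\rho(f)$ can be beaten in the real model.

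\begin{proofof}{Theorem~\ref{thm:threshold}(a)}
Minimize the convex function $L_{\breve f}$ over $[0,nY]^n$ to high accuracy with the ellipsoid method \cite{GLS88}. By compression and $\breve f\le f$, the minimum is at most $\OPT$. In the integer model, round with mesh $1$ and keep the outcome with the least $L_{\breve f}$. The claim follows because $f\le\rho(f)\breve f$ on $\D$.
\end{proofof}

For part (b) we reduce from the following problem.

\begin{definition}[Min-2Lin$(q)$]
Given variables $U$ and a multiset $E$ of equations $\lambda_u-\lambda_v\equiv c\pmod q$, find an assignment that minimizes the fraction of violated equations. The \textbf{cost} of a partial assignment is the fraction of equations that either have exactly one variable assigned, or have both assigned and are violated.
\end{definition}

\begin{lemma}[Khot, Kindler, Mossel and O'Donnell \cite{KKMO07}, with \cite{MOO10}]\label{lem:kkmo}
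Assume the UGC. For every $q\ge2$ there is $\gamma_q>0$ such that, for every sufficiently small constant $\eps>0$, it is NP-hard to distinguish instances of Min-2Lin$(q)$ with optimum at most $\eps$ from those with optimum at least $\gamma_q\sqrt\eps$.
\end{lemma}

In \cite{KKMO07} the two cases are stated as satisfied fractions $\varrho+(1-\varrho)/q-\zeta$ and $q\Lambda_\varrho(1/q)+\zeta$, for arbitrary $\varrho\in(0,1)$ and $\zeta>0$. Here $\Lambda_\varrho(1/q)$ is the probability that two $\varrho$-correlated standard Gaussians both lie in an upper tail of mass $1/q$. Thus $q\Lambda_\varrho(1/q)=1-\Theta_q(\sqrt{1-\varrho})$, and we take $\varrho=1-\eps$. Weights on equations are removed by rounding them and repeating equations.

\medskip\noindent\textbf{Reduction from Min-2Lin$(q)$ to QRJA.}
Fix a prime $q$, a number $t\in\D$, a zero $z$ of $f$, and $W>0$. Put $g(\Delta)=f(z+\Delta)+f(z-\Delta)$ as before. Given a probability distribution $\mu$ on $U$, the instance $I(\mu)$ has candidates $U\times\Z_q$ and the following judgments.
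\begin{itemize}
\item {\em Rings.} For each $u\in U$ and $j\in\Z_q$, the judgment $((u,j+1),(u,j),-t)$ with weight $\mu_u/q$. It is omitted if $\mu_u=0$.
\item {\em Ties.} For each equation $\lambda_u-\lambda_v\equiv c$ and each $j\in\Z_q$, the two judgments $((u,j),(v,j+c),-z)$ and $((v,j+c),(u,j),-z)$, each with weight $W/(q|E|)$.
\end{itemize}
A tie between scores that differ by $\Delta$ contributes $Wg(\Delta)/(q|E|)$ to the loss.

\begin{lemma}\label{lem:complete}
Let $R_0,\dots,R_{q-1}\in\D$ have mean $t$. Define $h:\Z_q\to\D$ by $h(0)=0$ and $h(j+1)=h(j)+R_j-t$, and let $H\ge\max_{j,j'}g(h(j)-h(j'))$. If some assignment violates at most an $\eps$ fraction of $E$, then for every $\mu$,
\[
\OPT(I(\mu))\le\frac1q\sum_jf(R_j)+W\eps H.
\]
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:complete}}
The function $h$ is well defined because its increments sum to zero. Set $x_{u,j}=h(\lambda_u+j)$. The residuals on each ring are a cyclic shift of $R_0,\dots,R_{q-1}$. The ties of a satisfied equation join equal scores. The ties of a violated equation contribute at most $WH/|E|$ in total.
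\end{proofof}

\begin{lemma}\label{lem:decode}
Let $\delta,F>0$ and $\kappa,\xi\ge0$ be such that, for all $t',\Delta\in\D$,
\begin{equation}\label{eq:decode}
|t'-t|<\delta\ \Longrightarrow\ f(t')\ge F,
\qquad\qquad
\min\{1,|\Delta|/\delta\}\le\kappa g(\Delta)+\xi .
\end{equation}
From a solution of $I(\mu)$ with loss at most $L$, we can compute in polynomial time a partial assignment of cost at most $q(\kappa L/W+\xi)$ whose domain has $\mu$-measure at least $1-L/F$.
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:decode}}
Round the solution with mesh $\delta$ to obtain $P$. Leave $u$ unassigned if the word $(P_{u,j})_{j\in\Z_q}$ is constant. Otherwise its $q$ cyclic shifts are distinct, since $q$ is prime. In that case let $\lambda_u$ be the unique $\lambda$ for which $(P_{u,j-\lambda})_{j=0}^{q-1}$ is lexicographically least.

If $u$ is unassigned, any two scores on its ring differ by less than $\delta$. All residuals on the ring are then at distance less than $\delta$ from $t$, so the ring contributes at least $\mu_uF$. Hence the unassigned variables have measure at most $L/F$, for every outcome of the rounding.

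Suppose that $P_{u,j}=P_{v,j+c}$ for all $q$ ties of an equation. Then either both variables are unassigned, or both are assigned and $\lambda_v=\lambda_u-c$. Such an equation adds nothing to the cost. By \eqref{eq:round} and \eqref{eq:decode}, the expected cost is at most
\[
\frac1{|E|}\sum_{\text{ties}}\bigl(\kappa g(\Delta)+\xi\bigr)\le \frac{q\kappa L}{W}+q\xi ,
\]
where $\Delta$ is the score difference across the tie. We try all outcomes and keep the cheapest.
\end{proofof}

Lemma~\ref{lem:decode} may assign only a small part of $U$. We correct this by changing $\mu$ adaptively.

\begin{lemma}\label{lem:cover}
Let $N=|U|\ge2$ and $0<\sigma\le1$. There is a deterministic procedure that runs for $\lceil8\ln N/\sigma\rceil$ rounds, each taking polynomial time. In each round it proposes a distribution $\mu$ with a common denominator at most $2N$, and receives a partial assignment. If every reply has cost at most $C$ and a domain of $\mu$-measure at least $\sigma$, then the optimum of the Min-2Lin$(q)$ instance is at most $7C/\sigma$.
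\end{lemma}

\begin{proofof}{Lemma~\ref{lem:cover}}
Let $k_u$ count the replies so far that assign $u$, and let $\Phi=\sum_u2^{-k_u}$. Propose $\mu$ proportional to the integers $\lfloor2N2^{-k_u}/\Phi\rfloor$, whose sum lies in $[N,2N]$. A set of $\mu$-measure at least $\sigma$ accounts for at least a $\sigma/2$ fraction of $\Phi$. Each reply therefore multiplies $\Phi$ by at most $1-\sigma/4$. At the end $\Phi\le1/N$, so $k_u\ge\log_2N$ for all $u$.

Order the replies uniformly at random, and give each variable its value in the first reply that assigns it. Fix an equation, and consider the first reply that assigns at least one of its variables. The equation can be violated only if it counts toward the cost of this reply. The reply is uniform among at least $\log_2N$ replies. Summing over equations, the expected violated fraction is at most $C\lceil8\ln N/\sigma\rceil/\log_2N\le7C/\sigma$.
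\end{proofof}

\begin{proofof}{Theorem~\ref{thm:threshold}(b)}
Since $1\le\beta<\rho(f)$, there are $t_1<t<t_2$ in $\D$ with
\[
\lambda f(t_1)+(1-\lambda)f(t_2)<f(t)/\beta,\qquad\text{where }\lambda t_1+(1-\lambda)t_2=t.
\]
In the real model, continuity lets us take the three points rational. Then $\lambda$ is rational, so some finite list of copies of $t_1$ and $t_2$ has mean $t$ and mean loss less than $f(t)/\beta$. For a large prime $q$, repeat this list as often as it fits into $q$ positions, and fill the remaining positions with $t$. This gives $R_0,\dots,R_{q-1}$ with mean $t$ and
\[
A:=\frac1q\sum_jf(R_j)<f(t)/\beta .
\]
Fix a rational $H>0$ as in Lemma~\ref{lem:complete}, and a rational $\eta\in(0,1)$ with $\beta(A+\eta)<(1-\eta)^2f(t)$. Put $F=(1-\eta)f(t)$. The first condition in \eqref{eq:decode} holds with $\delta=1$ in the integer model. In the real model it holds for some rational $\delta>0$ by continuity.

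All these constants are independent of the parameter $\eps$ of Lemma~\ref{lem:kkmo}, which we choose last. Set
\[
W=\frac{\eta}{\eps H},\qquad \xi=\frac{\eta\gamma_q\sqrt\eps}{20q},\qquad
\kappa=\sup_{\Delta\in\D,\ |\Delta|>\xi\delta}\frac{\min\{1,|\Delta|/\delta\}}{g(\Delta)} .
\]
Then the second condition in \eqref{eq:decode} holds.

We claim that $\kappa=o(\eps^{-1/2})$ as $\eps\to0$. In the integer model, $\kappa\le1/g(1)$. In the real model, for every $B>0$ there is $\Delta_0>0$ such that $g(\Delta)\ge B\Delta^2$ for $|\Delta|\le\Delta_0$. Hence $\kappa\le\max\{1/(B\delta^2\xi),\,1/g(\Delta_0)\}$. As $B$ is arbitrary, the claim follows. We may therefore fix a rational $\eps$, small enough for Lemma~\ref{lem:kkmo}, such that $\kappa f(t)/W\le\xi$.

Suppose that a polynomial-time $\beta$-approximation exists. Run the procedure of Lemma~\ref{lem:cover} with $\sigma=\eta$. Answer each proposal $\mu$ by approximating $I(\mu)$ and applying Lemma~\ref{lem:decode}. Accept if every reply has a domain of measure at least $\eta$ and cost at most $2q\xi$.

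If the optimum of the equations is at most $\eps$, then $\OPT(I(\mu))\le A+\eta$ by Lemma~\ref{lem:complete}. The approximation has loss less than $L=(1-\eta)^2f(t)$. Lemma~\ref{lem:decode} gives measure at least $1-L/F=\eta$ and cost at most $2q\xi$, so we accept. Conversely, if we accept, the optimum is at most $14q\xi/\eta=0.7\gamma_q\sqrt\eps$. We have thus solved the NP-hard problem of Lemma~\ref{lem:kkmo} in polynomial time.

Finally, all judgments have value $-t$ or $-z$. After scaling, the weights are polynomially bounded integers, so they can be replaced by repeated judgments of weight $1$.
\end{proofof}

The same proof gives an exact answer for $\ell_p$ on a bounded rating scale.

\begin{corollary}\label{cor:scale}
Fix $0\le p<1$ and an integer $k\ge1$. Consider $\ell_p$ QRJA with $y_i\in\{0,1\}$ and scores restricted to $\{0,\dots,k\}$. Minimizing the $\ell_1$ loss is a polynomial-time $(k+1)^{1-p}$-approximation. Under the UGC, no smaller constant ratio is achievable in polynomial time unless $\mathrm P=\mathrm{NP}$.
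\end{corollary}

\begin{proofof}{Corollary~\ref{cor:scale}}
The $\ell_1$ problem is solved by linear programming and rounding with mesh $1$. Residuals are integers with $|r|\le k+1$, so $|r|^p\le|r|\le(k+1)^{1-p}|r|^p$. For hardness, use the preceding proof in the integer model with $t=1$, $z=0$ and the list $(k+1,0,\dots,0)$ of length $k+1$. Its mean loss is $(k+1)^{p-1}$, and $h$ takes values in $\{0,\dots,k\}$. Reversing the ring judgments changes their value from $-1$ to $1$.
\end{proofof}

\subsection{No Constant Ratio for Sublinear Losses}
\label{sec:sublinear}

Many robust losses are quadratic near zero, and so are not admissible in the real model. We handle them by running the reduction at a large scale.

\begin{theorem}\label{thm:sublinear}
Let $f$ be an even loss in the real model. Suppose that $f(t)/t^p$ is nonincreasing on $[t_0,\infty)$ for some $t_0>0$ and $0\le p<1$. Under the UGC, QRJA with loss $f$ has no polynomial-time constant-factor approximation unless $\mathrm P=\mathrm{NP}$, even with unit weights.
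\end{theorem}

This covers $\ell_p$ for $0\le p<1$, the truncated quadratic $\min\{t^2,1\}$, Tukey's biweight, and the Cauchy loss $\log(1+t^2)$. For $\ell_p$, the judgments in the proof can be rescaled to lie in $\{0,1\}$.

\begin{proofof}{Theorem~\ref{thm:sublinear}}
Suppose that a $\beta$-approximation exists, and choose a prime $q$ with $q^{1-p}>12\beta$. We may take $t_0$ rational. For rational $\eps\in(0,1]$, use the reduction with
\[
z=0,\qquad t=2t_0/\eps,\qquad W=1/(q\eps),\qquad (R_0,\dots,R_{q-1})=(qt,0,\dots,0).
\]
Then $g=2f$ and $f(qt)\le q^pf(t)$, so we may take $H=2q^pf(t)$. If the equations have optimum at most $\eps$, Lemma~\ref{lem:complete} gives $\OPT(I(\mu))\le3q^{p-1}f(t)$. The approximation then has loss less than $L=f(t)/4$.

For $t_0\le\Delta\le t$ we have $f(\Delta)\ge(\Delta/t)f(t)>0$. It follows that \eqref{eq:decode} holds with $\delta=t/2$, $F=f(t)/2$, $\kappa=1/f(t)$ and $\xi=\eps$; the term $\xi$ covers the range $|\Delta|<t_0$. Lemma~\ref{lem:decode} gives measure at least $1/2$ and cost at most $q(q\eps/4+\eps)\le q^2\eps$. By Lemma~\ref{lem:cover}, replies meeting these bounds certify that the optimum is at most $14q^2\eps$. For small $\eps$ this is less than $\gamma_q\sqrt\eps$, and we conclude as in Theorem~\ref{thm:threshold}(b).
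\end{proofof}

\section{Approximation Algorithms for Concave QRJA}

For $\ell_p$ with $p<1$, the lower bounds above say that the ratio must grow with the instance. We now show that it can be made to grow slowly. This section is in the real model, and $K=\lceil\log_2n\rceil$.

If some vector fits all judgments exactly, we find it by propagating scores along a spanning forest. We therefore assume that the judgments are inconsistent. Multiplying by a common denominator, we also assume that they are integers; the statements below are invariant under this scaling. Put $T=nY$.

\subsection{An $O(\log^{1-p}n)$-Approximation by Linear Programming}

\begin{theorem}\label{thm:concave}
There is a randomized polynomial-time algorithm whose output $\x$ satisfies, for every concave loss $f$ and every $\x^*\in\R^n$,
\[
\E L_f(\x)\le O(K)\sum_iw_i\,f\bigl(r_i(\x^*)/K\bigr).
\]
The implied constant is absolute. In particular, the approximation ratio is $O(\sup_{t>0}Kf(t)/f(Kt))$, which is $O(\log^{1-p}n)$ for $\ell_p$ with $0\le p\le1$.
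\end{theorem}

\begin{proofof}{Theorem~\ref{thm:concave}}
For $s>0$, define the capped loss $C_s(\x)=\sum_iw_i\min\{1,|r_i(\x)|/s\}$. For each power of two $M\in[1,2KT]$, Lemma~\ref{lem:onescale} below provides a vector $\x^M$ and a number $0<V_M\le2C_M(\x^*)$ such that
\[
C_s(\x^M)\le\max\{O(K)V_M,\ 8MV_M/s\}\qquad\text{for all }s>0.
\]
Lemma~\ref{lem:merge} merges these into one random vector $\x$ that satisfies all the bounds in expectation, up to a factor of $26$. For an integer $s\in[1,T]$, take $M\in[Ks,2Ks)$. Since $C_M\le C_{Ks}$,
\begin{equation}\label{eq:caps}
\E C_s(\x)\le O(K)\,C_{Ks}(\x^*).
\end{equation}
Round $\x$ with mesh $1$ and compress it. This preserves \eqref{eq:caps}, and the residuals become integers in $[-T,T]$.

Let $\tilde f$ interpolate $f$ linearly between the integers in $[-T,T]$ and be constant beyond them. By concavity and monotonicity, $\tilde f\le f$, and $\tilde f(t)=\sum_{s=1}^T\lambda_s\min\{1,|t|/s\}$ for some $\lambda_s\ge0$. Summing \eqref{eq:caps} with these coefficients gives
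\[
\E L_f(\x)=\E L_{\tilde f}(\x)\le O(K)\sum_iw_i\tilde f\bigl(r_i(\x^*)/K\bigr)\le O(K)\sum_iw_if\bigl(r_i(\x^*)/K\bigr).
\]
\end{proofof}

In the next lemma, the logarithmic factor is paid only for discarded judgments. The judgments that are kept lose a constant factor. This difference produces the exponent $1-p$.

\begin{lemma}\label{lem:onescale}
Given an integer $M\ge1$, we can find in polynomial time a vector $\x$ and a number $0<V\le2\min C_M$ such that $C_s(\x)\le O(K)V+4MV/s$ for all $s>0$.
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:onescale}}
View the judgments as the edges of a graph. For a closed walk $\Gamma$, let $y(\Gamma)$ be the sum of its judgments, signed according to the direction of traversal. For lengths $d\in\R^m_{\ge0}$, let $d(\Gamma)$ be its length. Consider the linear constraints
\begin{equation}\label{eq:cycle}
\sum_iw_id_i\le V,\qquad d(\Gamma)\ge\min\{1,|y(\Gamma)|/M\}\quad\text{for all closed walks $\Gamma$ with at most $3n$ edges.}
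\end{equation}
The signed residuals of any vector $\x'$ sum to $-y(\Gamma)$ around $\Gamma$. Hence $d_i=\min\{1,|r_i(\x')|/M\}$ is feasible whenever $V\ge C_M(\x')$.

Given $d\ge0$ with $\sum_iw_id_i\le V$, we show how to find either a suitable $\x$ or a violated constraint. Region growing \cite{GVY96} partitions the candidates into clusters, each within distance $1/10$ of a center, so that the edges between clusters have weight $O(K)V$. Discard these edges, and also all edges with $d_i>1/10$. The discarded weight is $O(K)V$. Run Bellman--Ford on the difference constraints
\[
|r_i(\x)|\le4Md_i\qquad\text{for all remaining edges }i.
\]
A solution satisfies the required bound on $C_s$. If there is no solution, we obtain a simple cycle $\Gamma$ of remaining edges, inside one cluster, with $|y(\Gamma)|>4Md(\Gamma)$.

If $d(\Gamma)<1$, then $\Gamma$ violates \eqref{eq:cycle}. Otherwise, cut $\Gamma$ greedily into $k$ segments of length at most $2/10$, all but the last of length at least $1/10$. Then $k\le10d(\Gamma)+1\le11d(\Gamma)$. Join each cutting point to the center by a fixed shortest path. This closes the segments into walks $\Gamma_1,\dots,\Gamma_k$, each with at most $3n$ edges and length at most $4/10$. Each added path is used once in each direction, so
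\[
\sum_jy(\Gamma_j)=y(\Gamma),\qquad\sum_jd(\Gamma_j)\le d(\Gamma)+2k/10\le4d(\Gamma).
\]
Some $\Gamma_j$ therefore has $|y(\Gamma_j)|>Md(\Gamma_j)$, and it violates \eqref{eq:cycle}.

With this routine as its separation oracle, the ellipsoid method \cite{GLS88} either produces $\x$ or shows that \eqref{eq:cycle} is infeasible, in polynomial time. Since the judgments are integral and inconsistent, some cycle has $|y(\Gamma)|\ge1$. Thus $\min C_M\ge\min_iw_i/M$. Start with $V$ equal to this lower bound and double it until the method succeeds.
\end{proofof}

\begin{lemma}\label{lem:merge}
Suppose we are given vectors $\x^j$ and numbers $A_j,B_j>0$ with $C_s(\x^j)\le\max\{A_j,B_j/s\}$ for all $s>0$. In polynomial time we can sample $\x$ such that $\E C_s(\x)\le26\max\{A_j,B_j/s\}$ for all $j$ and $s$.
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:merge}}
Round all $A_j$ and $B_j$ up to powers of two, losing a factor of $2$. Keep one vector for each coordinatewise minimal pair. Index the survivors from $0$, so that $A_j$ strictly decreases and $B_j$ strictly increases.

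For consecutive indices put $\sigma_j=B_{j+1}/A_j$. Both $C_{\sigma_j}(\x^j)$ and $C_{\sigma_j}(\x^{j+1})$ are at most $A_j$. Round $\x^{j+1}-\x^j$ with mesh $\sigma_j$, writing it as $P^j+Q^j$. Across judgment $i$, the vector being rounded has difference $r_i(\x^{j+1})-r_i(\x^j)$. By \eqref{eq:round} and the subadditivity of $\min\{1,|\cdot|\}$,
\[
\sum_iw_i\Pr[P^j_{a_i}\ne P^j_{b_i}]\le2A_j,\qquad
\sum_iw_i\,\E|Q^j_{a_i}-Q^j_{b_i}|\le4\sigma_jA_j=4B_{j+1}.
\]
Output $\x=\x^0+\sum_jP^j$. For every index $h$,
\begin{equation}\label{eq:telescope}
\x=\x^h-\sum_{j<h}Q^j+\sum_{j\ge h}P^j .
\end{equation}
Using subadditivity again and summing two geometric series,
\[
\E C_s(\x)\le C_s(\x^h)+\sum_{j<h}\frac{4B_{j+1}}s+\sum_{j\ge h}2A_j
\le C_s(\x^h)+\frac{8B_h}s+4A_h\le13\max\{A_h,B_h/s\}.
\]
\end{proofof}

\subsection{An $O(\sqrt{\log n}/p)$-Approximation by Semidefinite Programming}

\begin{theorem}\label{thm:lp}
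For $0<p<1$, $\ell_p$ QRJA has a randomized polynomial-time algorithm with expected ratio $O(\min\{\log^{1-p}n,\ \sqrt{\log n}/p\})$. The implied constant is absolute.
\end{theorem}

We solve the problem separately modulo each power of two, and then assemble the scores from these solutions.\footnote{The convex programs and the Gaussian sampling below are carried out to exponentially small error. Such errors enter the bounds additively. They are absorbed because $\OPT\ge\min_iw_i$ for inconsistent integer judgments.}

\begin{proofof}{Theorem~\ref{thm:lp}}
By Theorem~\ref{thm:concave}, it suffices to achieve $O(\sqrt K/p)$ for $p\le1/2$. Let $\x^*$ be a compressed optimal solution with residuals $r_i^*$. Let $J=\lceil\log_2T\rceil$, so that $|r_i^*|\le2^J$. Define
\[
D_j(\x)=\sum_iw_i\dist(r_i(\x),2^j\Z)\quad(0\le j<J),\qquad D_J(\x)=\sum_iw_i|r_i(\x)|.
\]
Take $\x^0=\mathbf 0$, which has $D_0(\x^0)=0$. Take $\x^J$ to be an $\ell_1$ optimum. For $0<j<J$, obtain $\x^j$ from Lemma~\ref{lem:circle} below with period $2^j$. In all cases,
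\begin{equation}\label{eq:ej}
E_j:=\E D_j(\x^j)\le O(\sqrt K)\sum_iw_i\min\{|r_i^*|,2^j\}.
\end{equation}
For $j<J$, round $\x^{j+1}-\x^j$ with mesh $2^j$, writing it as $P^j+Q^j$. Output the integer vector $\x=\sum_{j<J}P^j$. Since $2^{j+1}\Z\subseteq2^j\Z$, \eqref{eq:round} gives
\[
\sum_iw_i\,\E|Q^j_{a_i}-Q^j_{b_i}|\le2(E_j+E_{j+1}).
\]
Identity \eqref{eq:telescope} holds here too. Its last sum has entries in $2^h\Z$ and is empty for $h=J$, so it does not affect $D_h$. Therefore $\E D_h(\x)\le5\sum_{j\le h}E_j$.

Let $r$ be a nonzero residual of $\x$, and put $h=\min\{J,\lceil\log_2(2|r|)\rceil\}$. This residual contributes its full size $|r|$ to $D_h$. Also $2^h<4|r|$, so $|r|^p\le4\cdot2^{h(p-1)}|r|$. As $p\le1/2$,
\[
\E\sum_iw_i|r_i(\x)|^p\le4\sum_{h=0}^J2^{h(p-1)}\,\E D_h(\x)\le O(1)\sum_{j=0}^J2^{j(p-1)}E_j .
\]
For any real $r$, splitting the following sum at $2^j=|r|$ gives
\[
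\sum_{j\ge0}2^{j(p-1)}\min\{|r|,2^j\}\le\Bigl(\frac1{1-2^{-p}}+\frac1{1-2^{p-1}}\Bigr)|r|^p=O(|r|^p/p).
\]
Substituting \eqref{eq:ej} completes the proof.
\end{proofof}

\begin{lemma}\label{lem:circle}
For rational judgments and a rational period $\sigma>0$, the objective $\sum_iw_i\dist(r_i(\x),\sigma\Z)$ can be minimized within an expected factor $O(\sqrt K)$ in randomized polynomial time.
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:circle}}
Rescale so that $\sigma=1$, and write $e(t)=\exp(2\pi\mathrm it)$. Then $4\dist(t,\Z)\le|e(t)-1|\le2\pi\dist(t,\Z)$. Inner products are linear in the first argument. Minimize $\sum_iw_id_i$ over numbers $d_i$ and unit vectors $v_1,\dots,v_n\in\Cx^n$ subject to
\[
|\langle v_{a_i}-e(y_i)v_{b_i},\,v_c\rangle|\le d_i\qquad\text{for all judgments $i$ and candidates $c$}.
\]
This is a semidefinite program in the Gram matrix. Any $\x^*$ gives a feasible solution with $v_a=e(x_a^*)v$ for a fixed unit vector $v$, and $d_i=|e(r_i(\x^*))-1|$. The value of the program is thus at most $2\pi$ times the optimum.

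Apply the map $S$ of Lemma~\ref{lem:smooth} below, and put $u_a=S(v_a)$. Then
\[
\|u_a\|\ge1/2,\qquad\|u_{a_i}-e(y_i)u_{b_i}\|=\|S(v_{a_i})-S(e(y_i)v_{b_i})\|\le4\sqrt K\,d_i .
\]
Draw a standard complex Gaussian vector $G$. Put $Z_a=\langle u_a,G\rangle$, and choose $x_a$ with $e(x_a)=Z_a/|Z_a|$. Nonzero complex numbers satisfy $\bigl|Z/|Z|-Z'/|Z'|\bigr|\le2|Z-Z'|/|Z|$. By H\"older's inequality,
\[
\E|e(r_i(\x))-1|\le2\bigl(\E|Z_{a_i}-e(y_i)Z_{b_i}|^3\bigr)^{1/3}\bigl(\E|Z_{a_i}|^{-3/2}\bigr)^{2/3}=O(\sqrt K)\,d_i .
\]
The negative moment is bounded because $Z_{a_i}$ has bounded density in the plane and $3/2<2$. Summing over $i$ proves the lemma.
\end{proofof}

\begin{lemma}\label{lem:smooth}
Let $v_1,\dots,v_n\in\Cx^n$ be unit vectors. There is a map $S:\Cx^n\to\Cx^n$, computable by convex optimization, such that $S(\zeta v)=\zeta S(v)$ whenever $|\zeta|=1$, $\|S(v_a)-v_a\|\le1/2$ for all $a$, and
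\[
\|S(v)-S(v')\|\le4\sqrt K\,\max_c|\langle v-v',v_c\rangle|\qquad\text{for all }v,v'.
\]
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:smooth}}
Let $V$ be the matrix with columns $v_c$, and let $\alpha=1+1/K\in(1,2]$. For $\omega\in\Cx^n$ define
\[
\Phi_v(\omega)=\|v-V\omega\|^2+\tfrac14\|\omega\|_\alpha^2 .
\]
This function is strictly convex and coercive. Set $S(v)=V\omega$ for its unique minimizer $\omega$. The first property follows from $\Phi_{\zeta v}(\zeta\omega)=\Phi_v(\omega)$. The second follows because $\Phi_{v_a}$ takes the value $1/4$ at the $a$th standard basis vector.

For the third, we use the uniform convexity inequality of Ball, Carlen and Lieb \cite{BCL94}: for $1<\alpha\le2$ and complex vectors $\omega,\omega'$,
\[
\Bigl\|\frac{\omega+\omega'}2\Bigr\|_\alpha^2+(\alpha-1)\Bigl\|\frac{\omega-\omega'}2\Bigr\|_\alpha^2\le\frac{\|\omega\|_\alpha^2+\|\omega'\|_\alpha^2}2 .
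\]
Let $\omega,\omega'$ be the minimizers for $v,v'$. Put $\nu=\omega-\omega'$ and $X=\|V\nu\|^2+\|\nu\|_\alpha^2/(4K)$. The inequality and the parallelogram law give
\[
\Phi_v(\omega)\le\Phi_v\Bigl(\frac{\omega+\omega'}2\Bigr)\le\frac{\Phi_v(\omega)+\Phi_v(\omega')}2-\frac X4 .
\]
Hence $\Phi_v(\omega')-\Phi_v(\omega)\ge X/2$. By symmetry, $\Phi_{v'}(\omega)-\Phi_{v'}(\omega')\ge X/2$. When we add the two, only the cross terms remain. With $d=\max_c|\langle v-v',v_c\rangle|$, we obtain
\[
X\le2\operatorname{Re}\langle v-v',V\nu\rangle\le2d\|\nu\|_1\le2d\,n^{1/(K+1)}\|\nu\|_\alpha\le4d\|\nu\|_\alpha .
\]
Therefore $\|V\nu\|^2\le4d\|\nu\|_\alpha-\|\nu\|_\alpha^2/(4K)\le16Kd^2$.
\end{proofof}

\section{Related Work}

\textbf{Judgment aggregation and synchronization.}
The closest earlier result is the hardness theorem of Xu et al.\ \cite{XZCC24}. We know of no published approximation algorithm for $\ell_p$ QRJA with $0<p<1$ that has a polylogarithmic ratio. The tractability behind Theorem~\ref{thm:threshold}(a) is classical, also for integer scores \cite{AHO03}; the new part is the matching lower bound. QRJA is also studied as translation synchronization \cite{HLBH17}. The objective of Lemma~\ref{lem:circle} is within a constant factor of the least unsquared deviation objective for planar rotations \cite{WS13}. Those papers prove recovery guarantees under assumptions on the noise, whereas our bounds hold for every input.

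\medskip\noindent\textbf{Optimality of convex relaxations.}
Manokaran, Naor, Raghavendra and Schwartz \cite{MNRS08} and Ene, Vondr\'ak and Wu \cite{EVW13} turn integrality gaps of basic linear programs into UGC-hardness, for metric labeling and for related problems over finite label sets. Theorem~\ref{thm:threshold} follows the same principle. It gives the threshold in closed form, for an unbounded and possibly continuous set of scores. Kozik and \v Zivn\'y \cite{KZ26} also use cyclic unique games as the source of hardness, in a dichotomy for a different class of problems. UGC-hardness of every constant ratio was known for the ordinal loss \cite{GMR08} and for $\ell_0$ \cite{OWZ11}. In contrast, labeling with truncated linear costs and no offsets on the edges has a constant-factor approximation \cite{GT00}.

\medskip\noindent\textbf{Algorithms for unique games and cuts.}
Gupta and Talwar \cite{GT06} gave an $O(\log n)$-approximation for unique games. Alev and Lau \cite{AL17} round an inconsistent-cycle relaxation by low-diameter decomposition. The case $p=0$ of Theorem~\ref{thm:concave} is essentially their argument, and Lemma~\ref{lem:onescale} extends it to cycles that are nearly consistent. The ratio $O(\sqrt{\log n})$ goes back to Arora, Rao and Vazirani \cite{ARV09}. It was obtained for Min-UnCut in \cite{ACMM05}, and extended to $O(\sqrt{\log n\log q})$ for unique games with $q$ labels in \cite{CMM06}. Lemma~\ref{lem:smooth} takes the place of the structure theorem on which those results rely.

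\medskip\noindent\textbf{Combining scales.}
In Lemma~\ref{lem:merge}, the idea of keeping solutions whose two cost components change geometrically comes from simultaneous buy-at-bulk network design \cite{GP12}. Assembling a number from approximate residues modulo powers of two is familiar from phase estimation \cite{Kitaev95}. Lemma~\ref{lem:cover} combines the standard techniques of multiplicative weights and correlated sampling.

\section{Conclusion}

Under the UGC and $\mathrm P\ne\mathrm{NP}$, no efficient algorithm for QRJA with an admissible loss has a better constant ratio than minimizing the convex minorant. For $\ell_p$ with fixed $0<p<1$, no constant ratio is then possible, while $O((\log n)^{\min\{1-p,\,1/2\}})$ is achievable. We have not shown that this exponent is optimal. It also remains open to find the exact threshold over real scores for losses that are quadratic near zero, and to decide whether the truncated quadratic admits a polylogarithmic ratio.

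\begin{thebibliography}{99}\small
\bibitem{ACMM05} A. Agarwal, M. Charikar, K. Makarychev and Y. Makarychev. $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. STOC 2005.
\bibitem{AHO03} R. Ahuja, D. Hochbaum and J. Orlin. Solving the convex cost integer dual network flow problem. {\em Management Science} 49, 2003.
\bibitem{AL17} V. L. Alev and L. C. Lau. Approximating unique games using low diameter graph decomposition. arXiv:1702.06969, 2017.
\bibitem{ARV09} S. Arora, S. Rao and U. Vazirani. Expander flows, geometric embeddings and graph partitioning. {\em J. ACM} 56, 2009.
\bibitem{BCL94} K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. {\em Invent. Math.} 115, 1994.
\bibitem{CMM06} E. Chlamtac, K. Makarychev and Y. Makarychev. How to play unique games using embeddings. FOCS 2006.
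\bibitem{CBF15} V. Conitzer, M. Brill and R. Freeman. Crowdsourcing societal tradeoffs. AAMAS 2015.
\bibitem{CFBL16} V. Conitzer, R. Freeman, M. Brill and Y. Li. Rules for choosing societal tradeoffs. AAAI 2016.
\bibitem{EVW13} A. Ene, J. Vondr\'ak and Y. Wu. Local distribution and the symmetry gap: approximability of multiway partitioning problems. SODA 2013.
\bibitem{GVY96} N. Garg, V. Vazirani and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. {\em SIAM J. Comput.} 25, 1996.
\bibitem{GP12} A. Goel and I. Post. One tree suffices: a simultaneous $O(1)$-approximation for single-sink buy-at-bulk. {\em Theory of Computing} 8, 2012.
\bibitem{GLS88} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. {\em Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{GT06} A. Gupta and K. Talwar. Approximating unique games. SODA 2006.
\bibitem{GT00} A. Gupta and \'E. Tardos. A constant factor approximation algorithm for a class of classification problems. STOC 2000.
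\bibitem{GMR08} V. Guruswami, R. Manokaran and P. Raghavendra. Beating the random ordering is hard: inapproximability of maximum acyclic subgraph. FOCS 2008.
\bibitem{HLBH17} X. Huang, Z. Liang, C. Bajaj and Q. Huang. Translation synchronization via truncated least squares. NeurIPS 2017.
\bibitem{Khot02} S. Khot. On the power of unique 2-prover 1-round games. STOC 2002.
\bibitem{KKMO07} S. Khot, G. Kindler, E. Mossel and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? {\em SIAM J. Comput.} 37, 2007.
\bibitem{Kitaev95} A. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.
\bibitem{KZ26} M. Kozik and S. \v Zivn\'y. Constant-factor approximation of MinCostCSP with a conservative majority polymorphism. arXiv:2607.10667, 2026.
\bibitem{MNRS08} R. Manokaran, J. Naor, P. Raghavendra and R. Schwartz. SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling. STOC 2008.
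\bibitem{MOO10} E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. {\em Ann. of Math.} 171, 2010.
\bibitem{OWZ11} R. O'Donnell, Y. Wu and Y. Zhou. Hardness of Max-2Lin and Max-3Lin over integers, reals, and large cyclic groups. CCC 2011.
\bibitem{OpenAI26} OpenAI. The Unique Games Theorem. Preprint, \url{github.com/openai/math}, September 2026.
\bibitem{WS13} L. Wang and A. Singer. Exact and stable recovery of rotations for robust synchronization. {\em Information and Inference} 2, 2013.
\bibitem{XZCC24} Y. E. Xu, H. Zhang, Y. Cheng and V. Conitzer. Aggregating quantitative relative judgments: from social choice to ranking prediction. NeurIPS 2024. arXiv:2410.05550.
\bibitem{ZCC19} H. Zhang, Y. Cheng and V. Conitzer. A better algorithm for societal tradeoffs. AAAI 2019.
\end{thebibliography}

\appendix
\section{Admissibility Cannot Be Dropped in the Real Model}
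\label{app:quadratic}

\begin{proposition}\label{prop:quadratic}
The loss $f(t)=t^2+4\max\{0,\,1-\bigl||t|-2\bigr|\}$ has $\rho(f)=8/5$. In the real model, QRJA with this loss has a randomized polynomial-time algorithm with expected loss at most $\beta\,\OPT+\eps$, for a constant $\beta<8/5$ and exponentially small $\eps$.
\end{proposition}

\begin{proofof}{Proposition~\ref{prop:quadratic}}
We have $\breve f(t)=\max\{t^2,4|t|-3\}$. For $t>0$, the quotient $f/\breve f$ equals $1$ outside $(1,3)$, strictly increases on $[1,2]$, and strictly decreases on $[2,3]$. Its value at $2$ is $8/5$.

Direct calculation gives $f(t)\ge\max\{t^2,\,8|t|-6-t^2\}$. Define $B(u,s)=\max\{s,\,8|u|-6-s\}$. Over the first and second moments of a random score vector, minimize $\sum_iw_iB(u_i,s_i)$, where $u_i$ and $s_i\ge u_i^2$ are the first and second moments of residual $i$. This is a semidefinite program with value at most $\OPT$. Output a Gaussian vector with the computed mean and $\lambda$ times the computed covariance, for a small constant $\lambda>0$.

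Fix a judgment with moments $(u,s)$, and assume $u\ge0$ by symmetry. Its residual $R$ is Gaussian with mean $u$ and variance $\lambda(s-u^2)$. We bound $\E f(R)$ in terms of $B=B(u,s)$. Averaging the two terms of $B$ gives $B\ge4u-3$, and so $B\ge\breve f(u)$. Thus $f(u)\le\frac85B$. When $B>0$, equality holds only at $(u,s)=(2,5)$. Let $\mathcal N$ be the square $|u-2|\le0.1$, $|s-5|\le0.1$.

Outside $\mathcal N$, we have $f(u)\le(\frac85-c)B$ for a constant $c>0$. This follows from compactness, since $f(u)\le B$ unless $1\le u\le3$ and $s\le9$. Also $|f'(t)|\le6|t|$ almost everywhere, so $\E f(R)\le f(u)+O(\sqrt\lambda)s$. For small $\lambda$, this is at most $(\frac85-\frac c2)B$.

Inside $\mathcal N$, we have $0.49\le s-u^2\le1.49$ and $B\le6$. The function $f(t)-\frac85(4t-3)$ equals $(t-2)(t-0.4)$ on $[1,2]$ and $(t-2)(t-8.4)$ on $[2,3]$. Outside $[1,3]$ we have $|t-u|\ge0.9$. Hence, for an absolute constant $C$ and all real $t$,
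\[
f(t)-\tfrac85(4t-3)\le-0.6\,|t-2|+C(t-u)^2 .
\]
Since $\E|R-2|\ge\E|R-u|=\Omega(\sqrt\lambda)$, we get $\E f(R)\le\frac85B-\Omega(\sqrt\lambda)+O(\lambda)$. A sufficiently small constant $\lambda$ therefore gives $\E f(R)\le\beta B$ in both cases, for some $\beta<8/5$. Summing over the judgments proves the proposition.
\end{proofof}

\end{document}
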